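# Sizing Shared State Abstractions for Planar Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

How many abstract states does one representation need in order to serve $K$ control tasks? We study this question for Puddle World dynamics on the open plane: four compass actions, Gaussian noise, horizon $H$, $(1/H)$-Lipschitz rewards, and a uniform start in a square of arbitrary size. An abstraction that imitates the optimal policies, as in Asadi, Abel and Littman (2020), needs $\Theta(K)$ bits per abstract state in the worst case, at every horizon. We prove that for a fixed small value loss and large $H$, $O(K/H^{5/2}+\log H)$ bits suffice and $\Omega(K/(H^{5/2}\log^2H))$ bits are necessary. When $H$ is large enough in terms of $K$, four abstract states suffice with stochastic abstract policies, and deterministic abstract policies need $\Theta(\log K)$ states.

## 1 Introduction

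A tabular learner pays for every row of its table, so the usefulness of a state abstraction depends on its size. For one task with action set $\mathcal A$, grouping states by optimal action represents an optimal policy with $|\mathcal A|$ abstract states. For $K$ tasks, the same idea gives $|\mathcal A|^K$.

Asadi, Abel and Littman (2020) learn abstractions of this kind for continuous control. They fit one stochastic abstraction so that task-specific abstract policies reproduce the demonstrators' actions, and they bound the value loss through the imitation error. We ask how much smaller an abstraction in their architecture can be if it only has to preserve value.

We answer this for an open-plane version of their Puddle World with Lipschitz rewards and horizon $H$. Fix the noise level and a value loss $\varepsilon\le1/25$, and let $N$ be the number of abstract states needed in the worst case. For all large $H$ and every $K$, Theorems 1 and 2 give

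$$c\,\frac{K}{H^{5/2}\log^2H}\;\le\;\log N\;\le\;C\Big(\frac{K}{H^{5/2}}+\log H\Big).$$

If $H$ is large enough in terms of $K$, then $N\le4$, which is the size that Asadi et al. analyze for a single task. In contrast, accurate imitation under the uniform state distribution can require $e^{K/2}$ states at every $H$ (Theorem 3).

The saving comes from using position as memory. The agent stops at a junction, collects weak evidence about where to go, and then records the answer by the street it is on. This also explains the exponent. In order $H$ steps the agent can detect a bias of $H^{-1/2}$, and transmitting such a bias costs about $1/H$ bits per task. Accumulating the evidence takes a strip of length $\sqrt H$. About $H^{3/2}$ such strips fit in a region of area $H^2$, so each serves $K/H^{3/2}$ tasks and costs $K/H^{5/2}$ bits. The lower bound shows that no abstraction improves on this rate by more than a factor of order $\log^2H$.

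These results concern which policies an abstraction can represent. We make no claim that Q-learning finds them.

## 2 Background

**Tasks.** The state space is $\mathbb R^2$, the actions are $\mathcal A=\{\pm e_1,\pm e_2\}$, and

$$X_{t+1}=X_t+a_t+\sigma\xi_t,$$

where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors. The discount is $\gamma=1-1/H$, with $H\ge2$. A *task* is a $(1/H)$-Lipschitz reward $r:\mathbb R^2\to[0,1]$. Dividing lengths by $H$ gives $1$-Lipschitz rewards and steps of size $1/H$, so large $H$ means fine time steps.

Values are normalized: $V^\pi(x)=(1-\gamma)\mathbb E_x\sum_t\gamma^tr(X_t)$. The optimal value $V^*$ is $(1/H)$-Lipschitz, since the same actions and noise can be used from two starting points. The *loss* of $\pi$ is $\mathbb E_{x\sim p}[V^*(x)-V^\pi(x)]$, where $p$ is uniform on $[0,R]^2$ and $R\ge H$.

**Abstractions.** An abstraction is a measurable kernel $\phi(c\mid x)$ into a finite set $\mathcal C$, sampled afresh at each step. Task $k$ has an abstract policy $\pi_k(a\mid c)$ and acts by

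$$(\pi_k\phi)(a\mid x)=\sum_c\phi(c\mid x)\,\pi_k(a\mid c).$$

Given $\sigma$ and $\varepsilon$, let $N=N(K,H)$ be the least size such that, for every $R$ and every $K$ tasks, some abstraction of that size and some abstract policies have loss at most $\varepsilon$ in each task. Define $N_{\rm det}$ in the same way with deterministic abstract policies. Then $N\le N_{\rm det}\le4^K$.

**Rademacher averages.** We use the finite-class bound behind Massart's lemma (Massart, 2000). Suppose each of $U_1,\dots,U_M$ is an average of $K$ independent centered variables whose ranges have length at most one. Then

$$\mathbb E\max_iU_i\le\sqrt{\log M/(2K)}.\tag{1}$$

## 3 Related Work

Li, Walsh and Littman (2006) classify abstractions by what they preserve, including optimal actions. Walsh, Li and Littman (2006) and Abel et al. (2018) transfer abstractions that merge states on which the tasks agree. Abel et al. (2019) trade compression against fidelity to a demonstrator. Hutter (2016) and Majeed and Hutter (2021) bound abstraction size independently of the ground state space, for one task that must be solved through an abstract MDP. For the quantity $N$, we know of no earlier bound that reduces the exponential rate in $K$ as the steps become finer.

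Storing memory in the environment is an old idea. Peshkin, Meuleau and Kaelbling (1999) give a reactive agent external memory bits. Zhou et al. (2019) note that an agent's position can record a past message, and Martin et al. (2026) study environmental artifacts as memory. We quantify what this effect is worth for a shared abstraction, without adding actions or state variables.

Our constructions borrow three further ideas. Lemma 1 is a version of the classical random access codes of Ambainis et al. (1999), and Theorem 3 is essentially their lower bound placed inside a control problem. Accumulating evidence by a walk on a line comes from finite-memory hypothesis testing (Hellman and Cover, 1970). Steering slightly different systems to different targets with one control is the subject of ensemble control (Agrachev, Baryshnikov and Sarychev, 2016).

Our lower bound uses Maurey's sampling method (Pisier, 1981), the total-variance argument of Azar, Munos and Kappen (2013), and Gaussian smoothing of lattices (Micciancio and Regev, 2007). It requires a bound on the bias of a value computed from sampled transitions, a quantity studied by Mannor et al. (2007).

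## 4 Algorithm

We describe two ways to turn $K$ tasks into an abstraction and $K$ abstract policies. They share a street layout and differ in how the agent chooses a street.

Fix a small $\eta>0$ with $1/\eta$ an integer, and take $H$ large. Put $h=\lceil H^{1/4}\rceil$ and $w=\lceil\sqrt H\rceil$. Let $b$ be the least multiple of $w$ with $b\ge\eta^2H$.

### 4.1 Streets

A street grid with offset $o\in\mathbb Z^2$ has junctions $o+b(i,j)$, for $i,j\in\mathbb Z$. One-way streets leave junction $(i,j)$ in the directions $d_1=(-1)^je_1$ and $d_2=(-1)^ie_2$. A *route* assigns a sign $\theta$ to every junction, with $+1$ selecting $d_1$ and $-1$ selecting $d_2$. Each task uses the route supplied by Lemma 2.

The *cell* of a junction $q$ is the axis-parallel square of side $b$ centered at $q$. In it we use the coordinates

$$s=\langle x-q,\,d_1+d_2\rangle,\qquad y=\langle x-q,\,d_1-d_2\rangle.$$

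The cell is $\{|s|+|y|\le b\}$. The four actions are the four velocities $(\dot s,\dot y)\in\{\pm1\}^2$, with $d_1=(1,1)$ and $d_2=(1,-1)$.

The band $0\le s<\ell$ is the *switch*, where $h\le\ell\le\eta b$. Outside it we prescribe the following actions.

- **Approach** ($s<0$). Set $\dot y=-\operatorname{sgn}y$. Set $\dot s=-1$ in the *gate* $\{-5h<s<-2h,\ |y|>h\}$, and $\dot s=1$ elsewhere.
- **Departure** ($s\ge\ell$). Set $\dot s=1$ and $\dot y=\operatorname{sgn}y$.

The approach resets $y$ to nearly zero, and the departure amplifies its sign. The switch must therefore give $y$ the sign $\theta$.

### 4.2 The mailbox switch

**Lemma 1.** For $0<\beta\le1/2$ and $n\ge1$, there is a set $W\subseteq\{\pm1\}^n$ whose convex hull contains $[-\beta,\beta]^n$ and which satisfies $\log|W|=O(n\beta^2+\log(1/\beta))$.

*Proof.* Split the coordinates into $\lceil n/j\rceil$ groups of size at most $j=\lfloor1/(3\beta^2)\rfloor$. Let $\zeta\in\{\pm1\}^j$ have four-wise independent fair signs and support of size at most $(2j)^4$. Random polynomials of degree at most three over a field of characteristic two provide such a vector.

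Let $W$ consist of the vectors obtained by taking one value of $\zeta$ and placing $\zeta$ or $-\zeta$ on each group, truncated if necessary. For $u\in\mathbb R^n$ and a group $G$, the variable $\langle u_G,\zeta\rangle$ has second moment $\|u_G\|_2^2$ and fourth moment at most $3\|u_G\|_2^4$. Hölder's inequality gives

$$\max_{z\in W}\langle u,z\rangle\ge\sum_G\mathbb E|\langle u_G,\zeta\rangle|\ge\sum_G\|u_G\|_2/\sqrt3\ge\beta\|u\|_1.$$

The inclusion follows by separation. ∎

Divide the tasks as evenly as possible among the $b^2/w$ offsets $(i,jw)$, with $0\le i<b$ and $0\le j<b/w$. Each task uses the grid of its own offset. Take $\ell=4h$, and call $\{|s-2h|<1,\ |y|<w\}$ the *mailbox* of a junction. Inside the switch:

- Set $\dot s=-1$ if $s>2h$ and $|y|<2w$. Otherwise set $\dot s=1$.
- Set $\dot y=\operatorname{sgn}y$ if $|y|\ge w$. In the mailbox, let $\dot y$ be a random sign of mean $\beta\theta$. Elsewhere let it be a fair sign.

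The bias $\beta=\Theta(H^{-1/2})$ is fixed in the proof of Lemma 4.

We now implement these rules with one abstraction. A *pixel* is an integer unit square in the coordinates $(x_1+x_2,\,x_1-x_2)$. Its *address* is its pair of indices modulo $4b$. The address determines the pixel's local coordinates and street directions in every task's grid. In particular, it determines the list of tasks that have a mailbox there.

This list is short. The junctions of the different offsets partition $\mathbb Z\times w\mathbb Z$. If the mailbox of $q$ contains $x$, then $|x_2-q_2|<w$, which leaves two values of $q_2$. There are four choices of $(d_1,d_2)$, and then $|s-2h|<1$ leaves two values of $q_1$. So at most $n=16\lceil Kw/b^2\rceil$ tasks are listed.

The abstraction emits the address, a fair sign, and a word of $W$. By Lemma 1, the word can be drawn so that the coordinate of each listed task has that task's mean $\beta\theta$. The deterministic abstract policy $\pi_k$ evaluates its rule at the center of the pixel, reading any random sign from the abstract state. All thresholds are integers, so this agrees almost everywhere with the rule at $x$, except in pixels that meet a cell boundary. The size satisfies

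$$\log|\mathcal C|=\log(32b^2|W|)=O(K/H^{5/2}+\log H),\tag{2}$$

with a constant depending on $\sigma$ and $\eta$.

### 4.3 The wind switch

Now all tasks use offset zero, and $\mathcal C=\mathcal A$. Choose distinct numbers $\mu_1,\dots,\mu_K\in[-1,1]$. On seeing $c$, task $k$ plays $c$ with probability $1-\lambda$. With probability $\lambda$ it *overrides* $c$ and plays $\pm e_1$ with mean $\mu_ke_1$. In local coordinates, the overrides contribute a small wind $\lambda\nu_k(1,1)$, where $\nu_k=\mu_k\langle e_1,d_1\rangle$.

Outside the switch, $\phi$ emits the action prescribed in Section 4.1. At a junction where the routes have signs $\theta_1,\dots,\theta_K$, choose $g_1,\dots,g_K$ to solve

$$\sum_{j=1}^K\frac{g_j+\nu_k}{j+1+\nu_k}=\theta_k\qquad(k=1,\dots,K).\tag{3}$$

The coefficient matrix is a Cauchy matrix with distinct nodes, so it is invertible. Put $\Delta=\lambda\eta b/K$ and $\ell=K\Delta$. In the stripe $(j-1)\Delta\le s<j\Delta$, let $\phi$ emit a random action with mean

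$$\frac{\lambda}{1-\lambda}\,(j+1,\ g_j).$$

At most $2^{K+1}$ systems (3) occur. Hence one $\lambda\le\eta/8$, depending only on $K$ and $\eta$, puts all these means in $[-1,1]^2$. The mean velocity of task $k$ in stripe $j$ is then $\lambda(j+1+\nu_k,\ g_j+\nu_k)$.

For $K\ge2$, the same ground policies can be obtained with deterministic abstract policies and $J=\lceil\log_2K\rceil$ extra states. The abstraction emits extra state $i$ with probability $\lambda2^{-i}/(1-2^{-J})$, and otherwise behaves as before. Task $k$ obeys the four original states. It answers extra state $i$ with $e_1$ or $-e_1$ according to the $i$th binary digit of $k-1$. The resulting means $\mu_k$ are distinct.

## 5 Theory

We first show that both constructions preserve value: routes are nearly optimal, the agent follows the streets, and the switches select the right street. We then prove the lower bound, by showing that an arbitrary abstraction can be summarized with few samples. Finally we compare with imitation.

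### 5.1 Upper bounds

In this subsection, constants in $O(\cdot)$ depend only on $\sigma$. Limits are taken as $H\to\infty$ with $\eta$ fixed, and with $K$ also fixed for the wind switch. Put $T=\lceil H/\eta\rceil$.

**Lemma 2.** For every task and street grid, there is a route such that the unit-speed path $Y$ following it from any junction $q$ has return at least $V^*(q)-O(\eta)-o(1)$.

*Proof.* Deleting the noise from a trajectory, while keeping its actions, changes the expected return by at most $(1-\gamma)\sum_t\gamma^t\sigma\sqrt{2t}/H=o(1)$. So some noiseless path $Y'$ from $q$ has return at least $V^*(q)-o(1)$.

Divide time into periods of length $b/\eta$. A walk of $1/\eta$ street segments can reproduce the displacement of $Y'$ in a period up to $O(b)$. Indeed, within two segments it reaches a junction whose outgoing streets point into the desired quadrant. Pairs of horizontal or vertical segments preserve that property. Unused segments can be spent circling a block.

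Concatenating these walks gives $|Y_t-Y'_t|=O(b/\eta+\eta t)=O(\eta(H+t))$, which costs $O(\eta)$ in return. Choosing streets is itself a discounted MDP with two actions. An optimal stationary policy for it is a route that does at least as well from every junction. ∎

Let $\mathcal G$ be the event that every interval of times $I\subseteq[0,2T]$ satisfies

$$\Big\|\sum_{t\in I}\sigma\xi_t\Big\|_1+2\,\#\{\text{overrides in }I\}\le\eta(|I|+h).$$

By Gaussian and Chernoff tail bounds, each interval fails with probability exponentially small in $h$. Thus $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$, each local coordinate has the following properties and their mirror images.

**(a)** In $n$ steps it moves by at most $(1+\eta)n+\eta h$. If its prescribed velocity is $+1$ throughout, it gains at least $(1-\eta)n-\eta h$.

**(b)** Suppose its prescribed velocity is $+1$ on $[z-h,z)$. Then, after reaching $z$, it stays above $z-h/2$. To see this, apply (a) after the last time it was at least $z$.

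The agent *arrives* at a junction when its approach first reaches $s\ge0$ and does so with $|y|\le h$. It *leaves correctly* if, within a further $2\eta b$ steps, it reaches $s\ge\ell+h$ with $\theta y\ge h$. By (a) and (b), during these steps it stays within $O(\eta b)$ of the junction and keeps $s\ge-h$.

A point is *clear* if it is at least $10\eta b$ from its cell boundary and satisfies either $s\le-10\eta b$, or both $s\ge\ell+h$ and $|y|\ge h$.

**Lemma 3.** On $\mathcal G$, an agent at a clear point at a time $t\le T$ arrives at a junction within $O(b)$ steps. If it has just left a junction correctly, it arrives at the next junction of its route after $b+O(\eta b)$ steps.

*Proof.* Suppose first that $s\ge\ell+h$ and $y\ge h$. The case $y\le-h$ is symmetric. By (a), the prescribed action remains $d_1$ in this cell. Over $2b$ steps, motion across the street is at most $3\eta b$. The agent therefore crosses into the next cell at least $7\eta b$ from the corners.

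Both cells prescribe $d_1$ near the crossing, so boundary pixels cause no error. The agent continues straight until it is $5\eta b$ inside the new cell. At that time its new coordinates satisfy $s\le-\eta b$.

It remains to consider an approach from a point with $s\le-\eta b$ that is at least $5\eta b$ inside its cell. By (a) and (b), $y$ moves to zero and then stays within $h/2$ of it. Likewise, $s$ moves to $-5h$ and then stays above $-6h$. Thus $|s|+|y|$ never exceeds its initial value by more than $O(h)$, and the agent stays in the cell.

Until $|y|$ first drops to $h$, the gate keeps $s\le-4.5h$. For small $\eta$, $y$ crosses zero within $1.1h$ further steps, while $s<-3h$. From then on the agent is never in the gate, and it arrives. The total time is $O(b)$.

After a correct departure, the distance from the center line of the street is $O(\eta b)$. The straight run ends when $s$ reaches $-5h$ or $y$ changes sign in the next cell. Either event occurs within $O(\eta b)$ of that cell's junction. The run takes $b+O(\eta b)$ steps, and the remaining approach takes $O(\eta b)$. ∎

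**Lemma 4.** For either switch and each arrival by time $T$, the probability that $\mathcal G$ holds and the agent fails to leave correctly is $O(\eta^4)+o(1)$.

*Proof.* Arrivals are stopping times, so we may restart the clock at one.

*Mailbox switch.* On $\mathcal G$, the agent reaches $s\ge2h$ within $3h$ steps, with $|y|\le5h$. Restart the clock again and put $n_0=\lceil\eta^4H\rceil$. Let $\tau$ be the first time that $\theta y\notin(-w,2w)$ or $|s-2h|>h$, capped at $n_0$. By (b), the second condition does not cause the stop on $\mathcal G$.

Until $\tau$, the variable $\tilde s=s-2h$ follows the chain

$$\tilde s'=\tilde s-\operatorname{sgn}\tilde s+\mathcal N(0,2\sigma^2).$$

Continue this chain for all $n_0$ steps. For a constant $C_\sigma$,

$$\mathbb E\big[|\tilde s'|-|\tilde s|\ \big|\ \tilde s\big]\le-\tfrac12+C_\sigma\Pr\big(|\tilde s'|<1\ \big|\ \tilde s\big).$$

Indeed, the left side is bounded and tends to $-1$ as $|\tilde s|\to\infty$, while the probability is bounded below on compact sets.

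Sum this inequality over time. Replacing conditional expectations by observed values adds a martingale of variance $O(n_0)$, and the initial value of $|\tilde s|$ is at most $h=o(n_0)$. By Chebyshev's inequality, with probability $1-o(1)$ at least $n_0/(4C_\sigma)$ of the times before $n_0$ have $|\tilde s|<1$.

Before $\tau$, the drift of $\theta y$ is nonnegative, and it is at least $\beta$ when $|\tilde s|<1$. The martingale part of $\theta y$ has variance at most $(1+2\sigma^2)n_0$. By Kolmogorov's inequality, it stays within $w/2$ of zero except with probability $O(\eta^4)$.

Set $\beta=12C_\sigma w/n_0$. On the events just described, $\theta y$ cannot reach $-w$, and $n_0$ steps would give it total drift at least $3w$. Hence $\theta y\ge2w$ at time $\tau$.

Afterward the rule keeps $\dot y=\theta$. After $h$ more steps $|y|$ stays above $2w$, so $\dot s=1$. The agent leaves correctly in a total of $n_0+O(h)\le2\eta b$ steps.

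*Wind switch.* Throughout the part of the cell with $s\ge-h$, the drift of $s$ is at least $\lambda$. With probability $1-o(1)$, the martingale parts of $s$ and $y$ stay within $H^{2/3}$ of zero for $2\eta b$ steps. Then $s_{t'}-s_t\ge\lambda(t'-t)-2H^{2/3}$ for $t'\ge t$. So the first and last crossings of each line $s=j\Delta$ are $o(H)$ steps apart.

Between these crossing periods the drift is constant. Task $k$ therefore spends

$$\frac{\Delta}{\lambda(j+1+\nu_k)}+o(H)$$

steps in stripe $j$, and reaches $s\ge\ell+h$ within $\eta b+o(H)$ steps. By (3), it then has $y=\Delta\theta_k+o(H)$. Since $\Delta$ is of order $H$, it leaves correctly. ∎

**Theorem 1.** Fix $\sigma,\varepsilon>0$.

1. There are $C$ and $H_0$, depending only on $\sigma$ and $\varepsilon$, such that for all $H\ge H_0$ and all $K$,
$$\log N_{\rm det}\le C\,(K/H^{5/2}+\log H).$$
2. For every $K\ge2$ there is $H_1(K,\sigma,\varepsilon)$ such that, for all $H\ge H_1$,
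$$N\le4\qquad\text{and}\qquad N_{\rm det}\le\lceil\log_2K\rceil+4.$$

*Proof.* The sizes are given by (2) and Section 4.3. To bound the loss, fix a task. All but an $O(\eta)$ fraction of each cell is clear, so $X_0$ is clear with probability $1-O(\eta)$. A route passes $O(T/b)=O(\eta^{-3})$ junctions by time $T$.

By Lemmas 3 and 4, with probability $1-O(\eta)-o(1)$ the agent arrives at a junction $q$ within $O(b)$ steps and then follows its route until time $T$. On this event, $|X_t-Y_t|=O(b+\eta t)$ for $t\le T$, where $Y$ is the route's path from $q$.

Now apply Lemma 2, the Lipschitz bounds on $r$ and $V^*$, and $\gamma^T\le\eta$. The loss is $O(\eta)+o(1)$, uniformly in $R$ and the tasks. For the mailbox switch it is also uniform in $K$. Choose $\eta$ small and then $H$ large. ∎

The abstraction also serves unseen tasks. If a reward is uniformly within $\delta$ of one of the $K$ given rewards, the corresponding abstract policy has loss at most $\varepsilon+2\delta$ for it.

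### 5.2 Lower bounds

A stochastic abstraction has real-valued parameters at every point, and the agent may sample near one point about $H$ times. We show that its returns are nevertheless captured, in expectation, by $O(\sqrt H)$ samples at each point of a lattice.

Let $Z$ be a finite subset of a countable set $\bar Z$. Consider a chain that has a fixed initial distribution on $Z$, earns rewards $\psi(z)\in[-\frac12,\frac12]$, and is killed on leaving $Z$. Write $Pf$ for the mean of $f$ under a transition row $P$. For each $z\in Z$, let $\mathcal P_z$ be a convex set of distributions on $\bar Z$ such that

$$Pf\le\Lambda\,(P'f^{4/3})^{3/4}\qquad\text{for all }P,P'\in\mathcal P_z\text{ and }f\ge0.\tag{4}$$

**Lemma 5.** For each $z\in Z$, take a random row in $\mathcal P_z$ with mean $P_z\in\mathcal P_z$. Let $F$ be the normalized expected return with rows $P_z$. Let $\hat F$ be the same quantity when each row is independently replaced by the average of $m$ independent draws. If $m\ge17\Lambda^2\sqrt H$, then

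$$|\mathbb E\hat F-F|\le96\Lambda\sqrt H/m.$$

*Proof.* For any choice of rows $Q_z\in\mathcal P_z$, let $V$ be the value function, with $V=0$ outside $Z$. Let $\omega(z)$ be the expected discounted number of visits to $z$. Define

$$D_z(z')=(1-\gamma)\psi(z)+\gamma V(z')-V(z),\qquad I_z=\omega(z)\|D_z\|_z,$$

where $\|f\|_z=\sup_{P\in\mathcal P_z}|Pf|$.

*Step 1: the sum of the $I_z$.* The Bellman equation gives $Q_zD_z=0$ and

$$Q_zD_z^2=\gamma^2Q_zV^2-\big(V(z)-(1-\gamma)\psi(z)\big)^2\le\gamma Q_zV^2-V(z)^2+\frac1{2H}.$$

When summed against $\omega$, the first two terms on the right telescope to a nonpositive number. Since $\sum_z\omega(z)\le H$, we get $\sum_z\omega(z)Q_zD_z^2\le1$. By (4), $\|D_z\|_z\le\Lambda(Q_zD_z^2)^{1/2}$. Cauchy–Schwarz now gives, for every choice of rows,

$$\sum_zI_z\le\Lambda\sqrt H.\tag{5}$$

*Step 2: replacing one row.* Fix $z$ and all other rows. Let $\rho(z')=\mathbb E_{z'}\gamma^{T_z}$, where $T_z\ge0$ is the hitting time of $z$ and is infinite if the chain is killed first. Let $U(z')$ be the normalized expected return collected before $T_z$. Let $\rho_0$ be the mean of $\rho$ under the initial distribution. Put

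$$f=(1-\gamma)\psi(z)+\gamma U,\qquad g=1-\gamma\rho\in[1/H,1].$$

None of these depends on the row $Q$ at $z$. The expected return is a constant plus $\rho_0V(z)$, and

$$V(z)=\frac{Qf}{Qg},\qquad\omega(z)=\frac{\rho_0}{Qg},\qquad D_z=f-V(z)g.$$

Put $\Gamma=\Lambda H^{1/4}\ge1$, so that $m\ge17\Gamma^2$. By (4), any $Q,Q'\in\mathcal P_z$ satisfy

$$Qg\le\Lambda(Q'g)^{3/4}\le\Gamma\,Q'g.\tag{6}$$

Write $P=P_z$, and let $D$ and $I$ be the values of $D_z$ and $I_z$ with this row. Let $P^1,\dots,P^m$ be the draws and $\hat P$ their average. Replacing $P$ by $\hat P$ changes $V(z)$ by $\delta=\hat PD/\hat Pg$.

Put $S=\sum_{i\ge2}P^ig$. The variable $P^1D$ is centered and independent of $S$. By symmetry among the draws,

$$|\mathbb E\delta|=m\left|\mathbb E\left[P^1D\Big(\frac1{S+P^1g}-\frac1S\Big)\right]\right|\le m\,\|D\|_z\,Pg\;\mathbb ES^{-2}.$$

By (6), each $P^ig$ lies in $[Pg/\Gamma,\ \Gamma Pg]$. The Chernoff bound shows that $S\le(m-1)Pg/2$ has probability at most $e^{-(m-1)/(8\Gamma)}\le e^{-2\Gamma}$. Therefore

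$$\mathbb ES^{-2}\le\frac{4+\Gamma^2e^{-2\Gamma}}{((m-1)Pg)^2}\le\frac6{(m\,Pg)^2}.$$

The expected change in the return is thus at most $6I/m$ in absolute value.

*Step 3: the value of $I_z$ after replacement.* Call this value $\hat I$. The new $D_z$ is $D-\delta g$, and (6) gives $\|\delta g\|_z\le\Gamma|\hat PD|$. Since $\mathbb E(\hat PD)^2\le\|D\|_z^2/m$, we have $\|\delta g\|_z\le\|D\|_z/2$ with probability at least $3/4$. By Markov's inequality, $\hat Pg\le4Pg$ with probability at least $3/4$.

When both events hold, $\hat I\ge I/8$. Hence $\mathbb E\hat I\ge I/16$. With Step 2, this gives for every $t\in[0,1]$

$$\rho_0|\mathbb E\delta|\le\frac{96}m\big((1-t)I+t\,\mathbb E\hat I\big).\tag{7}$$

*Step 4: replacing all rows.* Replace each row independently with probability $t$, and let $F(t)$ be the resulting expected return. This is a polynomial in $t$. Its derivative is the sum over $z$ of the expected effect of replacing row $z$, with the other rows randomized in this way. By (7) and (5),

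$$|F'(t)|\le\frac{96}m\,\mathbb E\sum_zI_z\le\frac{96\Lambda\sqrt H}m.$$

Integrate over $[0,1]$. ∎

To apply this lemma, we route each Gaussian transition through a lattice. Put $\kappa=1/(10\log H)$ and $\bar Z=\kappa\mathbb Z^2$. Let $n_\alpha$ be the density of $\mathcal N(0,\alpha I)$. For $x\in\mathbb R^2$, let $G_x$ be the distribution on $\bar Z$ proportional to $n_{\sigma^2-\kappa}(z-x)$. A *jitter* is a vector $u\sim\mathcal N(0,\kappa I)$ conditioned on $|u|\le1$.

**Lemma 6.** The following hold when $H$ is large in terms of $\sigma$.

1. If $z\sim G_x$ and $u$ is an independent jitter, the law of $z+u$ is within $O(H^{-5})$ of $\mathcal N(x,\sigma^2I)$ in total variation.
2. The set $\mathcal P_z$ of mixtures of the $G_x$ with $|x-z|\le2$ satisfies (4), with $\Lambda$ depending only on $\sigma$.

*Proof.* For $\alpha\ge\kappa/2$, Poisson summation gives, uniformly in $x$,

$$\kappa^2\sum_{z\in\bar Z}n_\alpha(z-x)=1+O\big(e^{-2\pi^2\alpha/\kappa^2}\big)=1+O(H^{-5}).\tag{8}$$

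Conditioning the jitter costs $e^{-1/(2\kappa)}=H^{-5}$ in total variation. The product $n_{\sigma^2-\kappa}(z-x)\,n_\kappa(x'-z)$ equals $n_{\sigma^2}(x'-x)$ times a Gaussian density in $z$ of variance $\kappa(1-\kappa/\sigma^2)\ge\kappa/2$. Summing over $z$ and using (8) proves the first claim.

For the second, put $\alpha=\sigma^2-\kappa\ge\sigma^2/2$. Completing the square gives

$$\frac{n_\alpha(z'-x)^4}{n_\alpha(z'-x')^3}=e^{6|x-x'|^2/\alpha}\,n_\alpha(z'-4x+3x').$$

By (8), $\sum_{z'}G_x(z')^4/G_{x'}(z')^3\le2e^{192/\sigma^2}=:\Lambda^4$ whenever $|x-x'|\le4$. The function $(a,a')\mapsto a^4/a'^3$ is jointly convex, so the bound extends to mixtures. Hölder's inequality gives (4). ∎

**Theorem 2.** Fix $\sigma>0$ and $0<\varepsilon\le1/25$. There are $c>0$ and $H_0$, depending only on $\sigma$, such that for all $H\ge H_0$ and all $K$,

$$\log N\ge\frac{cK}{H^{5/2}\log^2H}\qquad\text{and}\qquad N_{\rm det}\ge\log_4K.$$

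*Proof.* *The tasks.* Fix an integer $L\ge1000(1+2\sigma)$. Put

$$B=[0,2\pi LH]^2,\qquad\psi(x)=\tfrac12\sin(x_1/H)\sin(x_2/H).$$

Let the start square consist of $2^K\times2^K$ translates of $B$, called blocks. Label the blocks by vectors $v\in\{\pm1\}^K$, using every label equally often. On a block labeled $v$, set $r_k=\frac12+v_k\psi$. Outside the start square, set $r_k=\frac12$. These are valid tasks because $\psi$ vanishes on block boundaries.

A normalized return is the expected reward at an independent geometric time of mean at most $H$. The distance traveled by then is at most $\sum_t(1+\sigma|\xi_t|)$, summed up to that time. This bound is independent of the start and has mean at most $(1+2\sigma)H$. So under any policy, an agent started uniformly in a block comes within distance one of its boundary by that time with probability at most $10^{-3}$.

Consider holding one of the actions $\pm e_1$ forever, starting from $x=H(\alpha_1,\alpha_2)$. As $H\to\infty$, the return for the reward $v_k\psi$ tends uniformly to

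$$\tfrac14v_k\sin\alpha_2\,(\sin\alpha_1\pm\cos\alpha_1).$$

With the better sign chosen at each start, the mean over a block is $1/\pi^2>0.1013$. Allowing for the boundary, the mean of $V_k^*$ over every block is at least $0.6$ for large $H$.

*Passing to the lattice.* Suppose $\phi,\pi_1,\dots,\pi_K$ have loss at most $1/25$ in every task. Fix a block $j$ and translate it to $B$, writing $\phi_j$ for the translated abstraction. Let $Z=B\cap\bar Z$, so $|Z|=O(H^2\log^2H)$.

At $z\in Z$, draw a jitter $u$ and then $c\sim\phi_j(\cdot\mid z+u)$. Give task $k$ the random row

$$\sum_a\pi_k(a\mid c)\,G_{z+u+a}\in\mathcal P_z.\tag{9}$$

Let $F_{j,k}$ be the return of the killed chain with the means of these rows, reward $\psi$, and a uniform start on $Z$.

The jittered positions of this chain approximate the true trajectory. By (8), the initial jittered position is within $o(1)$ of uniform on $B$ in total variation. By Lemma 6, each later transition can be coupled with the true one with failure probability $O(H^{-5})$. A jitter changes the reward by at most $1/H$. Together with the boundary estimate, this shows that task $k$'s mean return from block $j$ is within $0.005$ of $\frac12+v_kF_{j,k}$.

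Let $j$ now be a uniformly random block, with label $v$. The assumed loss implies

$$\mathbb E\,\frac1K\sum_kv_kF_{j,k}\ge0.6-0.04-0.5-0.005=0.055.\tag{10}$$

*Sampling the abstraction.* Put $m=\lceil20000\Lambda^2\sqrt H\rceil$. Draw independent jitters $u_{z,i}$ for $z\in Z$ and $i\le m$, independently of $j$. Then draw $c_{z,i}\sim\phi_j(\cdot\mid z+u_{z,i})$, independently given $j$ and the jitters. Use this one sample for all tasks, and let $\hat F_k$ be the return with the averaged rows (9). Lemma 5, applied to each pair $(j,k)$, turns (10) into

$$\mathbb E\,\frac1K\sum_kv_k\hat F_k\ge0.05.$$

Condition on the jitters. The vector $(\hat F_1,\dots,\hat F_K)\in[-\frac12,\frac12]^K$ is a function of the labels $c_{z,i}$ alone, and it is the same function in every block. So it lies in a fixed set of at most $|\mathcal C|^{m|Z|}$ vectors, while $v$ is still uniform. By (1),

$$0.05\le\sqrt{\frac{m|Z|\log|\mathcal C|}{2K}}.$$

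Since $m|Z|=O(H^{5/2}\log^2H)$, the first claim follows.

*Deterministic abstract policies.* If $4^{|\mathcal C|}<K$, two tasks $k$ and $l$ use the same abstract policy. On half of the blocks, $v_k\ne v_l$. There the two mean returns sum to at most $1.001$, while the optimal ones sum to at least $1.2$. Losses on the other blocks are nonnegative. The two losses therefore sum to at least $0.099>2\varepsilon$, a contradiction. ∎

### 5.3 The cost of imitation

Asadi et al. measure imitation error in $\ell_1$, and in Puddle World they draw training states uniformly. Under that criterion, finer steps do not reduce the exponential growth in $K$.

**Theorem 3.** For every $\sigma>0$, $H\ge2$ and $K$, there are $R$ and $K$ tasks with the following property. For any choice of optimal policies $\pi_k^*$, every abstraction and abstract policies satisfying

$$\frac1K\sum_k\mathbb E_{x\sim p}\big\|\pi_k^*(\cdot\mid x)-(\pi_k\phi)(\cdot\mid x)\big\|_1\le\frac18$$

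have $|\mathcal C|\ge e^{K/2}$.

*Proof.* Take $L>7(1+2\sigma)$. Divide the start square into $4^K$ blocks of side $8LH$, one for each $v\in\mathcal A^K$. In a block with center $z$, set

$$r_k(x)=\frac12+\frac{\langle v_k,x-z\rangle}{6LH}$$

on the concentric square of side $6LH$. These squares are at least $2LH$ apart, so $r_k$ extends to a $1/(2LH)$-Lipschitz function from the plane into $[0,1]$.

We claim that $v_k$ is the unique optimal action on the concentric square of side $4LH$. Take a policy whose first action is $a\ne v_k$. Replace that action by $v_k$, keeping all later actions and noise. Every later position shifts by $v_k-a$.

The reward rises by at least $1/(6LH)$ while both paths are in the linear region, and it falls by at most $6/(6LH)$ otherwise. At a geometric time $t\ge1$ of mean $H$, Markov's inequality bounds the probability of the second case by $(1+2\sigma)/L<1/7$. The replacement is therefore a strict improvement, which proves the claim.

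For fixed $c$ and uniform $v$, the numbers $\pi_k(v_k\mid c)$ are independent, lie in $[0,1]$, and have mean $1/4$. By (1),

$$\mathbb E_v\max_c\frac1K\sum_k\pi_k(v_k\mid c)\le\frac14+\sqrt{\frac{\log|\mathcal C|}{2K}}.$$

The inner squares have $p$-measure $1/4$, and the $\ell_1$ error on them is $2\big(1-(\pi_k\phi)(v_k\mid x)\big)$. The average error is therefore at least $\frac12\big(\frac34-\sqrt{\log|\mathcal C|/(2K)}\big)$. This is at most $1/8$ only if $\log|\mathcal C|\ge K/2$. ∎

## 6 Conclusion and Future Work

For noisy planar navigation with Lipschitz rewards, we determined the exponential rate at which a shared value-preserving abstraction must grow. It is $H^{-5/2}$ bits per task, up to a factor of order $\log^2H$, whereas imitation costs a constant number of bits per task. A method that secures value by reproducing the demonstrators throughout the state space therefore cannot come close to the smallest abstraction in the worst case.

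Several questions remain. We have not closed the logarithmic gap or found the horizon at which four states begin to suffice. Our hard instances use a start square whose size is exponential in $K$, and the dependence on $R$ for smaller domains is open. The constructions also use free movement in the plane, so walls and underactuated systems such as Cart Pole need further ideas. Finally, it is open whether a practical training objective can find abstractions this small, and whether Q-learning can then exploit them.
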